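\documentclass[10pt,journal,final]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{bm,cite}

\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\HH}{{\mathbb H}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\va}{{\mathbf a}}
\newcommand{\vb}{{\mathbf b}}
\newcommand{\vg}{{\mathbf g}}
\newcommand{\vh}{{\mathbf h}}
\newcommand{\vx}{{\mathbf x}}
\newcommand{\vy}{{\mathbf y}}
\newcommand{\vz}{{\mathbf z}}
\newcommand{\veps}{{\bm\epsilon}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\Re}{\operatorname{Re}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{A short convergence proof for perturbed amplitude flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Gao, Sun, Wang and Xu that
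\emph{Perturbed Amplitude Flow} (PAF), started within relative distance
$1/10$ of a signal $\vx\in\HH^n$ ($\HH=\R$ or $\C$), converges linearly
given $\mathcal O(n)$ phaseless Gaussian measurements. The proof rests on
one elementary inequality for two complex numbers. It removes both the
perturbation parameter and the distance to the signal from the problem
before any probability is used. What remains is a second moment, one
elementary integral for each field, and a standard net argument. The
original radius, step size and rate are all recovered. The same proof
enlarges the range of the perturbation parameter from $[0.37,29]$ to
$[0,\infty)$ and gives a better curvature constant.
\end{abstract}

\section{Introduction}

\subsection{Problem Setup and Related Work}

\IEEEPARstart{P}{hase} retrieval asks for a vector $\vx\in\HH^n$, with
$\HH=\R$ or $\C$, when only the magnitudes
\[
b_j=|\va_j^*\vx|,\qquad j=1,\ldots,m,
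\]
are known. Gao, Sun, Wang and Xu \cite{paf} proposed to find $\vx$, up to a
global phase, by gradient descent on
\begin{equation}\label{model}
f_\veps(\vz)=\frac1m\sum_{j=1}^m
\Big(\sqrt{|\va_j^*\vz|^2+\epsilon_j^2}-\sqrt{b_j^2+\epsilon_j^2}\Big)^2
\end{equation}
with $\veps=\sqrt\alpha\,\vb$. They called the method Perturbed Amplitude
Flow (PAF). Their main result \cite[Theorem II.1]{paf} states that for
$0.37\le\alpha\le29$ and $m\ge Cn$ Gaussian measurements, with probability
at least $1-\exp(-cn)$, PAF converges linearly from every point within
distance $\|\vx\|/10$ of the solution set.

Their argument follows the scheme used for Wirtinger Flow by Cand\`es, Li
and Soltanolkotabi \cite{wf}, which combines an upper bound on the gradient
with a \emph{curvature condition}. Almost all of the work lies in the
latter. In \cite{paf}, errors parallel to $\vx$ are treated separately. For
other errors the measurements are split into two groups, the denominators
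in the gradient are bounded above and below on each group, and one sums
over the possible splittings. This calls for five truncated Gaussian
moments, and two fourfold integrals are expanded in power series to
estimate them. A Hessian bound then permits a net argument. Finally, an
explicit algebraic function of $\alpha$ has to be checked for positivity
on $[0.37,29]$. The computations are written for complex measurements.

Several related losses have been analyzed. For real signals, Zhang, Zhou,
Liang and Chi \cite{rwf} treat the amplitude loss ($\alpha=0$), Luo and
Wang \cite{saf} treat a smoothed amplitude loss, and Cai, Huang, Li and
Wang \cite{pam} describe the global landscape of two losses whose
perturbation depends on $\|\vz\|$. For complex signals, the closest work
concerns $\alpha=0$ and comes from the study of the randomized Kaczmarz
method. Zhang and Yu \cite{zy} prove a local convexity condition from
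$\mathcal O(n\log n)$ measurements, and Huang and Wang \cite{hw} prove
restricted strong convexity within relative distance $0.01$ from
$\mathcal O(n)$ measurements. Both split the measurements at a threshold and
estimate sums over index sets that depend on the error. We know of no
earlier proof of the theorem of \cite{paf} besides the original one.

\subsection{Our Contribution: A Pointwise Curvature Inequality}

We bound every summand in the curvature condition from below by one and the
same expression. Let $\vz=\vx+\vh$, $u=\va_j^*\vx$ and $v=\va_j^*\vh$, and
let $T_j$ be the $j$-th term of the average
$\Re\langle\nabla f_\veps(\vz),\vh\rangle$. Lemma~\ref{pointwise} shows that
\begin{equation}\label{idea}
4(1+\alpha)T_j\ge 3\,\frac{(\Re\,\bar uv)^2}{|u|^2}
-7\min\Big\{|v|,\frac{|v|^2}{|u|}\Big\}^2 .
\end{equation}
The right side has three useful features.
\begin{itemize}
\item It is free of $\alpha$, and after division by $\|\vh\|^2$ it is
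nonincreasing along rays. So only $\|\vh\|=\|\vx\|/10$ matters.
\item Both terms are multiples of squares of Lipschitz functions of $v$. So
a net argument applies directly, with no index sets and no Hessian.
\item The minimum increases with $|v|$. So its second moment can be bounded
without regard to the correlation between $u$ and $v$.
\end{itemize}
The only results we quote in the proof are Bernstein's inequality and the
covering bound for a sphere.

Inequality \eqref{idea} is the new ingredient, and the surrounding steps are
known. The gradient bound, the deduction of the theorem from two lemmas,
and the idea of rationalizing $T_j$ and completing a square are taken from
\cite{paf}. The quadratic form $(\Re\,\bar uv)^2/|u|^2$ is also the main term
in \cite{paf,zy,hw}. Monotonicity in the radius and polar coordinates in the
span of $\vx$ and $\vh$ are used in \cite{zy}. Passing to Lipschitz
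functions before taking a net is a device used in \cite{twf,rwf}. Since the
algorithm is unchanged, we refer to \cite{paf} for numerical experiments.

\subsection{Notations}

The signal $\vx\in\HH^n\setminus\{0\}$ is fixed. The vectors
$\va,\va_1,\ldots,\va_m$ are independent and standard Gaussian in $\HH^n$.
Their law is $\mathcal N(0,I)$ if $\HH=\R$ and
$\mathcal N(0,I/2)+i\mathcal N(0,I/2)$ if $\HH=\C$. We discard the null event
on which some $b_j$ vanishes. The matrix with rows $\va_j^*$ is $A$, and
$\|A\|$ is its operator norm. We write
\[
\dist(\vz,\vx)=\min_{\omega\in\HH,\,|\omega|=1}\|\vz-\omega\vx\|,
\]
denote a minimizing $\omega$ by $e^{i\phi_\vx(\vz)}$, and put
\[
\mathcal S_\vx(\rho)=\{\vz\in\HH^n:\dist(\vz,\vx)\le\rho\|\vx\|\}.
\]
The letters $C\ge1$ and $c>0$ stand for absolute constants that may change
from line to line. A subscript shows dependence on a parameter.

\section{Convergence of Perturbed Amplitude Flow}

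\subsection{Initialization}

As in \cite{paf}, the theorem assumes $\vz_0\in\mathcal S_\vx(1/10)$. It holds
for all such points at once, so $\vz_0$ may depend on the measurements. The
spectral method of Gao and Xu \cite{gx} supplies such a point with
probability at least $1-4\exp(-cn)$ when $m\ge Cn$. That result plays no
part in the proofs below.

\subsection{Gradient Descent Iteration}\label{gra_section}

Let $\veps=\sqrt\alpha\,\vb$ with $\alpha\ge0$. The PAF iteration is
\begin{equation}\label{iteration}
\vz_{k+1}=\vz_k-\mu\nabla f_\veps(\vz_k),
\end{equation}
where, for both fields, $\nabla f_\veps$ is the Wirtinger gradient
\begin{align}
\nabla f_\veps(\vz)&=\frac1m\sum_{j=1}^m
G_\alpha(\va_j^*\vx,\va_j^*\vz)\,\va_j,\label{gradient}\\
G_\alpha(u,w)&=\bigg(1-\frac{\sqrt{1+\alpha}\,|u|}
{\sqrt{|w|^2+\alpha|u|^2}}\bigg)w .\notag
\end{align}
For $\alpha=0$ we adopt the convention $G_0(u,0)=0$.

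The next two lemmas are proved in Section~\ref{proofs}.

\begin{lemma}\label{smoothness}
If $m\ge Cn$, then with probability at least $1-\exp(-cm)$,
\[
\|\nabla f_\veps(\vz)\|\le1.001\,\dist(\vz,\vx)
\]
for all $\alpha\ge0$ and all $\vz\in\HH^n$.
\end{lemma}

\begin{lemma}\label{curvature}
If $m\ge Cn$, then with probability at least $1-\exp(-cm)$,
\[
\Re\big\langle\nabla f_\veps(\vz),\,\vz-e^{i\phi_\vx(\vz)}\vx\big\rangle
\ge\frac{\dist^2(\vz,\vx)}{6(1+\alpha)}
\]
for all $\alpha\ge0$ and all $\vz\in\mathcal S_\vx(1/10)$.
\end{lemma}

They give the main theorem.

\begin{theorem}\label{main}
There are absolute constants $C,c$ such that, for $m\ge Cn$, the following
holds with probability at least $1-\exp(-cm)$. Take any
\[
\alpha\ge0,\qquad 0<\beta\le\frac1{6(1+\alpha)},\qquad
\vz_0\in\mathcal S_\vx(1/10),
\]
and run \eqref{iteration} with $\mu=\beta/1.001^2$. Then for every $k\ge0$,
\begin{equation}\label{contraction}
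\dist^2(\vz_{k+1},\vx)\le
\Big(1-\frac{\beta^2}{1.001^2}\Big)\dist^2(\vz_k,\vx).
\end{equation}
In particular, for $\alpha=0.826$ and $\beta=64/5945$,
\[
\dist(\vz_k,\vx)\le\frac1{10}
\Big(1-\frac{0.0107^2}{1.001^2}\Big)^{k/2}\|\vx\|.
\]
\end{theorem}

\begin{IEEEproof}
Work on the event where both lemmas hold. Suppose that
$\vz_k\in\mathcal S_\vx(1/10)$, and put $d=\dist(\vz_k,\vx)$. Expanding the
square,
\begin{align*}
\dist^2(\vz_{k+1},\vx)
&\le\big\|\vz_k-e^{i\phi_\vx(\vz_k)}\vx-\mu\nabla f_\veps(\vz_k)\big\|^2\\
&\le(1-2\mu\beta+1.001^2\mu^2)\,d^2\\
&=(1-\beta^2/1.001^2)\,d^2 .
\end{align*}
Hence $\vz_{k+1}\in\mathcal S_\vx(1/10)$, and \eqref{contraction} follows by
induction. The last assertion holds because
$0.0107<64/5945<1/(6\cdot1.826)$.
\end{IEEEproof}

Theorem II.1 of \cite{paf} is the case $0.37\le\alpha\le29$,
$\beta=\beta_\alpha$, where $\beta_\alpha$ is the curvature constant of that
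paper. Remark~\ref{relation} confirms that this choice of $\beta$ is allowed.

\section{Proof of Main Lemmas in Section \ref{gra_section}}\label{proofs}

By scaling we take $\|\vx\|=1$. Since
$\nabla f_\veps(\omega\vz)=\omega\nabla f_\veps(\vz)$ for $|\omega|=1$, it is
enough to consider points $\vz$ with $e^{i\phi_\vx(\vz)}=1$. For these
$\vx^*\vz\ge0$, so
\begin{equation}\label{aligned}
\vz=\vx+\vh,\qquad\|\vh\|=\dist(\vz,\vx),\qquad\vx^*\vh\in\R .
\end{equation}

\subsection{Proof of Lemma \ref{smoothness}}

\begin{IEEEproof}
The triangle inequality for the vectors $(w,\sqrt\alpha\,u)$ and
$(u,\sqrt\alpha\,u)$ in $\C^2$ gives
\[
|G_\alpha(u,w)|\le
\Big|\sqrt{|w|^2+\alpha|u|^2}-\sqrt{1+\alpha}\,|u|\Big|\le|w-u| .
\]
Thus $\nabla f_\veps(\vz)=A^*\vg/m$ with $\|\vg\|\le\|A\vh\|$, and so
$\|\nabla f_\veps(\vz)\|\le\|A\|^2\|\vh\|/m$. By Lemma~\ref{concentration}
with $F(u,v)=|v|$ and $\delta=0.001$, we have $\|A\|^2\le1.001\,m$ with the
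stated probability.
\end{IEEEproof}

\subsection{Proof of Lemma \ref{curvature}}

We begin with inequality \eqref{idea}.

\begin{lemma}\label{pointwise}
Let $\alpha\ge0$ and $u,v\in\C$ with $u\ne0$. Put
\[
p=\frac{\Re(\bar uv)}{|u|},\qquad q=\min\Big\{|v|,\frac{|v|^2}{|u|}\Big\}.
\]
Then $S:=(1+\alpha)\Re\big(G_\alpha(u,u+v)\,\bar v\big)$ satisfies
\[
4S\ge3p^2-7q^2 .
\]
\end{lemma}

\begin{IEEEproof}
Multiplying $u$ and $v$ by $\lambda\in\C\setminus\{0\}$ multiplies both sides
by $|\lambda|^2$, so we take $u=1$. Then $p=\Re v$ and
$q=\min\{|v|,|v|^2\}$. For $v=-1$ the claim reads $0\ge-4$. Otherwise write
$w=1+v=re^{i\theta}$ with $r>0$, and let
\[
t=\sqrt{\frac{r^2+\alpha}{1+\alpha}} .
\]
This number lies between $1$ and $r$, and $G_\alpha(1,w)=(1-1/t)w$. We have
\begin{align*}
(1+\alpha)(t^2-1)&=r^2-1=2p+|v|^2,\\
\Re(w\bar v)&=r(r-\cos\theta)=p+|v|^2 .
\end{align*}
Since $1-1/t=(t^2-1)/(t(t+1))$, we get two formulas for $S$:
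\begin{align}
S&=\frac{(2p+|v|^2)(p+|v|^2)}{t(t+1)}\label{cartesian}\\
&=\frac{r(r+1)}{t(t+1)}\,(r-1)(r-\cos\theta).\label{polar}
\end{align}

\emph{Case 1: $p\ge0$.} Here $r\ge1+p\ge1$, so $t\le r$, and \eqref{polar}
gives $S\ge(r-1)^2\ge p^2$.

\emph{Case 2: $p\le-|v|^2$.} Both factors in the numerator of
\eqref{cartesian} are nonpositive. In particular $r\le1$, so $t\le1$ and
\begin{align*}
4S&\ge2(2p+|v|^2)(p+|v|^2)\\
&=3p^2-7|v|^4+(p+3|v|^2)^2 .
\end{align*}
This suffices, because $|v|^2\le|p|\le|v|$ gives $q=|v|^2$.

\emph{Case 3: $-|v|^2<p<0$.} Now $|p|\le q$, so it is enough to show
$S\ge-p^2$. Note that $r-\cos\theta=(p+|v|^2)/r>0$. If $r\ge1$, then $S\ge0$
by \eqref{polar}. If $r<1$, then $t\ge r$, and \eqref{polar} gives
\[
S\ge-(1-r)(r-\cos\theta).
\]
Each of the two positive factors is at most $1-r\cos\theta=|p|$. This is
clear for the first. For the second, the difference is
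$(1-r)(1+\cos\theta)\ge0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{curvature}]
For $u\ne0$ define
\begin{equation}\label{PQ}
P(u,v)=\frac{\Re(\bar uv)}{|u|},\quad
Q(u,v)=\min\Big\{|v|,\frac{|v|^2}{10|u|}\Big\}.
\end{equation}
Both functions vanish at $v=0$ and are $2$-Lipschitz in $v$. Indeed, $P$ is
$1$-Lipschitz, while $Q$, as a function of $|v|$, has slope
$|v|/(5|u|)\le2$ up to $|v|=10|u|$ and slope $1$ afterwards. Apply
Lemma~\ref{concentration} to $P$ and to $Q$ with $\delta=0.001$, and use
Lemma~\ref{expectation} for the mean. With probability at least
$1-\exp(-cm)$, every unit vector $\vy$ with $\vx^*\vy\in\R$ satisfies
\begin{equation}\label{uniform}
\frac1m\sum_{j=1}^m(3P^2-7Q^2)(\va_j^*\vx,\va_j^*\vy)
\ge0.7-10\delta>\frac23 .
\end{equation}

Let $\vz\in\mathcal S_\vx(1/10)$ be as in \eqref{aligned}. The case $\vh=0$
is trivial, so write $\vh=\rho\vy$ with $\|\vy\|=1$ and $0<\rho\le1/10$. For
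$u=\va_j^*\vx$ and $v=\rho\,\va_j^*\vy$, the numbers in
Lemma~\ref{pointwise} satisfy
\[
p=\rho\,P(\va_j^*\vx,\va_j^*\vy),\qquad
0\le q\le\rho\,Q(\va_j^*\vx,\va_j^*\vy).
\]
Averaging that lemma over $j$, and using \eqref{gradient} and
\eqref{uniform}, we obtain
\[
4(1+\alpha)\Re\langle\nabla f_\veps(\vz),\vh\rangle\ge\tfrac23\rho^2 ,
\]
which is the claim.
\end{IEEEproof}

\begin{remark}\label{relation}
For $0.37\le\alpha\le29$, the constant in \cite[Remark IV.1]{paf} is
\begin{align*}
\beta_\alpha={}&\frac1{40U_1}+\frac{229}{32U_2}-\frac1{64L_1}
-\frac3{128L_2}\\
&+\frac{225}{16U_2^2\tilde\phi}-\frac9{8000},
\end{align*}
where $U_1=2\alpha+463/200$, $U_2=100U_1$, $L_1>0$,
$L_2=\alpha+\sqrt{\alpha(1+\alpha)}$ and
$\tilde\phi=\frac9{128L_2}-\frac{1575}{32U_2}$. In this range
$U_2<1400\alpha\le700L_2$, so $\tilde\phi<0$. Only the first two terms are
therefore positive, and
\[
\beta_\alpha<\frac{309}{3200\,U_1}<\frac1{20(1+\alpha)} .
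\]
Thus Theorem~\ref{main} covers the step size and rate of \cite{paf} for
every $\alpha$ considered there. At $\alpha=0.826$ it allows $\beta=0.091$ in
place of $64/5945\approx0.0108$.
\end{remark}

\appendix[Auxiliary Lemmas]

Two facts about Gaussian vectors were used above. The first bounds the mean
in \eqref{uniform}.

\begin{lemma}\label{expectation}
Let $\vx,\vy\in\HH^n$ be unit vectors with $\vx^*\vy\in\R$, and let $P,Q$ be
as in \eqref{PQ}. Then
\[
\E\,(3P^2-7Q^2)(\va^*\vx,\va^*\vy)\ge0.7 .
\]
\end{lemma}

\begin{IEEEproof}
Put $\sigma=\vx^*\vy$ and $\tau=\sqrt{1-\sigma^2}$. The pair
$(\va^*\vx,\va^*\vy)$ has the law of $(u,v)$, where $v=\sigma u+\tau g$ and
$u,g$ are independent standard Gaussians in $\HH$. Then
\[
P=\sigma|u|+\tau\Re(\bar ug/|u|),
\]
and $\bar ug/|u|$ is a standard Gaussian independent of $u$. So $\E P^2=1$
if $\HH=\R$, and $\E P^2=\sigma^2+\tau^2/2\ge1/2$ if $\HH=\C$.

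Next let $R^2=|u|^2+|g|^2$ and $s=|u|^2/R^2$. By rotation invariance $R$ and
$s$ are independent, and $\E R^2=2$. The Cauchy--Schwarz inequality gives
$|v|\le R$. Hence $Q^2\le R^2\min\{1,1/(100s)\}$, and
\[
\E Q^2\le2\,\E\min\Big\{1,\frac1{100s}\Big\}.
\]
If $\HH=\C$, then $|u|^2$ and $|g|^2$ are independent exponential variables
of mean one. So $s$ is uniform on $[0,1]$, and
\[
\E Q^2\le2\Big(\frac1{100}+\int_{1/100}^1\frac{ds}{100s}\Big)
=\frac{1+\ln100}{50}<0.113 .
\]
If $\HH=\R$, then $s=\sin^2\theta$ with $\theta$ uniform on $[0,\pi/2]$. As
$\cot(1/10)\le10$,
\[
\E Q^2\le\frac4\pi\Big(\frac1{10}
+\int_{1/10}^{\pi/2}\frac{d\theta}{100\sin^2\theta}\Big)
\le\frac4{5\pi}<0.255 .
\]
Both $3/2-7\cdot0.113$ and $3-7\cdot0.255$ exceed $0.7$.
\end{IEEEproof}

The second fact is the usual net argument, which we include for
completeness. It uses two textbook results.
\begin{itemize}
\item[(a)] The unit sphere of $\HH^n$ has an $\eta$-net with at most
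$(1+2/\eta)^{2n}$ points \cite[Lemma 5.2]{ver}.
\item[(b)] (Bernstein's inequality
\cite[Corollary 5.17 and Remark 5.18]{ver}.) If $X_1,\ldots,X_m$ are i.i.d.\
real random variables with $\E\exp(|X_1|/K)\le2$, then for $0<\eta\le K$,
\[
\PP\Big(\Big|\frac1m\sum_{j=1}^mX_j-\E X_1\Big|>\eta\Big)
\le2e^{-c\eta^2m/K^2}.
\]
\end{itemize}

\begin{lemma}\label{concentration}
Let $\|\vx\|=1$ and $0<\delta<1$. Let
$F:(\HH\setminus\{0\})\times\HH\to\R$ be measurable, with $F(u,0)=0$ and
$|F(u,v)-F(u,v')|\le2|v-v'|$. If $m\ge C_\delta n$, then with probability at
least $1-\exp(-c_\delta m)$,
\begin{equation}\label{deviation}
\Big|\frac1m\sum_{j=1}^mF^2(\va_j^*\vx,\va_j^*\vy)
-\E F^2(\va^*\vx,\va^*\vy)\Big|\le\delta
\end{equation}
for all unit vectors $\vy\in\HH^n$.
\end{lemma}

\begin{IEEEproof}
Put $\eta=\delta/41$ and take a net as in (a). For a fixed unit vector $\vy$
we have $F^2(\va^*\vx,\va^*\vy)\le4|\va^*\vy|^2$ and
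$\E\exp(|\va^*\vy|^2/4)\le\sqrt2$, so (b) applies with $K=16$. By a union
bound, the left side of \eqref{deviation} is at most $\eta$ at every point
of the net, both for $F$ and for the function $|v|$, except with probability
\[
4(1+2/\eta)^{2n}e^{-c\eta^2m}\le e^{-c_\delta m}.
\]
Outside this exceptional event, $\kappa=\|A\|/\sqrt m$ satisfies
$\kappa\le\sqrt{1+\eta}+\eta\kappa$, so $\kappa\le2$.

Now move an arbitrary unit vector $\vy$ to a net point within distance
$\eta$. Since
\[
|F^2(u,v)-F^2(u,v')|\le4|v-v'|\,(|v|+|v'|),
\]
the Cauchy--Schwarz inequality shows that the average in \eqref{deviation}
changes by at most $8\kappa^2\eta\le32\eta$, and the expectation by at most
$8\eta$. The left side of \eqref{deviation} is therefore at most
$41\eta=\delta$.
\end{IEEEproof}

\begin{thebibliography}{10}

\bibitem{paf}
B.~Gao, X.~Sun, Y.~Wang, and Z.~Xu, ``Perturbed amplitude flow for phase
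retrieval,'' \emph{IEEE Transactions on Signal Processing}, vol.~68, 2020.
arXiv:1904.10307.

\bibitem{wf}
E.~J. Cand\`es, X.~Li, and M.~Soltanolkotabi, ``Phase retrieval via Wirtinger
flow: Theory and algorithms,'' \emph{IEEE Transactions on Information
Theory}, vol.~61, no.~4, pp. 1985--2007, 2015.

\bibitem{rwf}
H.~Zhang, Y.~Zhou, Y.~Liang, and Y.~Chi, ``A nonconvex approach for phase
retrieval: Reshaped Wirtinger flow and incremental algorithms,''
\emph{Journal of Machine Learning Research}, vol.~18, no.~141, pp. 1--35,
2017.

\bibitem{saf}
Q.~Luo and H.~Wang, ``Phase retrieval via smooth amplitude flow,''
arXiv:1909.10685, 2019.

\bibitem{pam}
J.-F. Cai, M.~Huang, D.~Li, and Y.~Wang, ``The global landscape of phase
retrieval I: Perturbed amplitude models,'' \emph{Annals of Applied
Mathematics}, vol.~37, no.~4, pp. 437--512, 2021.

\bibitem{zy}
T.~Zhang and F.~Yu, ``Phase retrieval of complex-valued objects via a
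randomized Kaczmarz method,'' arXiv:2005.03238, 2020.

\bibitem{hw}
M.~Huang and Y.~Wang, ``Linear convergence of randomized Kaczmarz method for
solving complex-valued phaseless equations,'' arXiv:2109.11811, 2021.

\bibitem{twf}
Y.~Chen and E.~J. Cand\`es, ``Solving random quadratic systems of equations
is nearly as easy as solving linear systems,'' \emph{Communications on Pure
and Applied Mathematics}, vol.~70, pp. 822--883, 2017.

\bibitem{gx}
B.~Gao and Z.~Xu, ``Phaseless recovery using the Gauss--Newton method,''
\emph{IEEE Transactions on Signal Processing}, vol.~65, no.~22,
pp. 5885--5896, 2017.

\bibitem{ver}
R.~Vershynin, ``Introduction to the non-asymptotic analysis of random
matrices,'' in \emph{Compressed Sensing: Theory and Applications}.
Cambridge University Press, 2012.

\end{thebibliography}
\end{document}
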